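\documentclass[12pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\setenumerate{label=(\alph*),topsep=0.2em}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\K}{\mathbb K}
\newcommand{\D}{\mathbb D}
\newcommand{\V}{\mathbb V}
\newcommand{\E}{\mathbb E}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Bo}{\mathbf B}
\newcommand{\Fo}{\mathbf F}
\newcommand{\Ho}{\mathbf H}
\newcommand{\No}{\mathbf N}
\newcommand{\Po}{\mathbf P}
\newcommand{\Qo}{\mathbf Q}
\newcommand{\Ro}{\mathbf R}
\newcommand{\So}{\mathbf S}
\newcommand{\To}{\mathbf T}
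\newcommand{\Lap}{\mathcal L}
\newcommand{\al}{\alpha}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Source sets of regularizing networks:\\ A converse theorem and two examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularizing networks (RegNets) post-process a classical regularization of a linear inverse problem by uniformly Lipschitz maps. We observe that their original conditions for the rate $\delta^{2\mu/(2\mu+1)}$ force classical smoothness outside the null space, and we determine how far these conditions can be relaxed on convex classes. On a closed bounded convex set, some RegNet with a-priori parameter choice has this rate if and only if there is a single contraction $\So$ for which $\Id-\So$ maps the set into a classical spectral source set. The optimal Lipschitz constants of $\So$ and of the method determine each other exactly. For every operator with non-closed range, an example shows that convexity cannot be dropped. For injective operators with singular values of polynomial order, we also determine, up to a power $1+o(1)$, how large the error of the best affine method can be on such convex sets. It decays at a H\"older rate if $(\Ao^*\Ao)^\mu$ is Hilbert--Schmidt. Strictly below this threshold it can be logarithmic, with an explicit exponent that depends on the contraction constant.
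\end{abstract}

\section{Introduction}

We study the recovery of $x\in\X$ from data
\begin{equation}\label{eq:ip}
y_\delta=\Ao x+z\,,\qquad \norm{z}\le\delta\,,
\end{equation}
where $\Ao\colon\X\to\Y$ is bounded and linear and $\X,\Y$ are real Hilbert spaces. For classical filter methods, the convergence rate is governed by the smoothness of $x$ relative to $\Ao$. Source conditions imply rates, and converse theorems show that they are needed \cite{EHN,Neu}.

Schwab, Antholzer and Haltmeier \cite{SAH} introduced RegNets $(\Id+\No_\al)\Bo_\al$, in which uniformly Lipschitz networks $\No_\al$ supply the components that a filter method $\Bo_\al$ misses. One of their aims was to treat objects that lack classical smoothness. They proved the rate $\delta^{2\mu/(2\mu+1)}$ under implicit conditions on the networks. In \cite[Section~4.3]{SAH} they left open how to describe the sets on which this rate holds, and how to obtain rates when $\Bo_\al$ is Tikhonov regularization.

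It turns out that their conditions hold only if the component of $x$ in $\ker(\Ao)^\perp$ is classically smooth (Proposition~\ref{prop:old}). We therefore ask on which sets the rate can be reached by any RegNet at all.

\subsection*{Residual source conditions}

Let $\V_{\mu,\rho}$ be the classical source set in its spectral form \eqref{eq:V}. We consider the condition
\begin{equation}\label{eq:res}
x-\So(x)\in\V_{\mu,\rho}\,,\qquad \So\colon\X\to\X\ \text{ is $q$-Lipschitz with } q<1\,.
\end{equation}
In words, $x$ becomes smooth after one invertible residual layer. The map $\So$ does not depend on the noise level. We prove the following.

\begin{itemize}
\item Condition \eqref{eq:res} gives the rate $\delta^{2\mu/(2\mu+1)}$ for an explicit RegNet (Theorem~\ref{thm:direct}). This RegNet can be based on truncated SVD or on Tikhonov regularization.
\item On convex classes no further improvement is possible. If any RegNet with a-priori parameter choice has this rate at each point of a closed bounded convex set, then the set satisfies \eqref{eq:res} with one $\So$ and one $\rho$ (Theorem~\ref{thm:converse}). This converse is our main result. It holds for every $\Ao$ and every $\mu>0$, and its bound on $q$ is optimal.
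\item Convexity is needed. If $\ran(\Ao)$ is not closed, there is a closed curve on which one RegNet has all these rates, although \eqref{eq:res} fails on it for every order and every contraction (Theorem~\ref{thm:curve}).
\item Nonlinearity is needed, and we determine how much it can gain. Let $\Ao$ be injective with singular values $\sigma_n\asymp n^{-a}$. Theorem~\ref{thm:lin} gives upper and lower bounds, matching up to a power $1+o(1)$, for the best affine method on the worst convex set satisfying \eqref{eq:res}. If $2a\mu<1/2$, every affine method can be logarithmically slow.
\end{itemize}

As in the analysis of \cite{SAH}, a network is an arbitrary Lipschitz map. We make no claims about training or about finite architectures.

\subsection*{Outline}

Section~\ref{sec:back} fixes the notation and discusses earlier work. Section~\ref{sec:main} proves the direct and the converse theorem. Section~\ref{sec:ex} treats special cases and constructs the two examples. Section~\ref{sec:concl} lists what remains open.

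\section{Background}\label{sec:back}

\subsection{Classical source sets}

After rescaling we assume $\norm{\Ao}<1$. For $\al\in(0,1]$ let
\[
\Qo_\al\coloneqq 1_{[0,\al)}(\Ao^*\Ao)\,,\qquad \Po_\al\coloneqq\Id-\Qo_\al\,.
\]
Then $\Qo_1=\Id$ and $\norm{\Ao\Qo_\al}\le\sqrt\al$. As $\al\to0$, the projections $\Qo_\al$ converge strongly to the projection $\Qo_0$ onto $\ker(\Ao)$. We put $\Po_0\coloneqq\Id-\Qo_0$.

A filter method has the form $\Bo_\al=g_\al(\Ao^*\Ao)\Ao^*$, where $\lambda g_\al(\lambda)$ is uniformly bounded and tends to $1$ for $\lambda>0$ as $\al\to0$. We write $\To_\al$ for truncated SVD, whose filter is $\lambda^{-1}1_{\lambda\ge\al}$. It satisfies $\To_\al\Ao=\Po_\al$, $\Po_\al\To_\al=\To_\al$ and $\norm{\To_\al}\le\al^{-1/2}$.

For $\mu,\rho>0$ put $\kappa\coloneqq2\mu/(2\mu+1)$ and
\begin{equation}\label{eq:V}
\V_{\mu,\rho}\coloneqq\{v\in\X\mid \norm{\Qo_\al v}\le\rho\al^\mu\text{ for all }\al\in(0,1]\}\,.
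\end{equation}
This set contains $(\Ao^*\Ao)^\mu\omega$ whenever $\norm\omega\le\rho$, and truncated SVD has the rate $\delta^\kappa$ on it. It is the form of the source condition that occurs in Neubauer's converse theorems \cite{Neu}. The error of a map $\Fo\colon\Y\to\X$ at $x$ is
\[
e(\Fo,x,\delta)\coloneqq\sup\{\norm{\Fo(y)-x}\mid\norm{y-\Ao x}\le\delta\}\,.
\]

We use Kirszbraun's theorem \cite{Kir}: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.

\subsection{Regularizing networks}

\begin{definition}[RegNets \cite{SAH}]
Let $(\Bo_\al)$ be a filter method and let $\No_0\colon\X\to\ker(\Ao)$ be Lipschitz. Suppose that the maps $\No_\al\colon\X\to\X$ have a common Lipschitz constant $L$, and that $\No_\al(\Bo_\al\Ao z)\to\No_0(z)$ as $\al\to0$ for all $z\in\ker(\Ao)^\perp$. Then $\Ro_\al\coloneqq(\Id+\No_\al)\Bo_\al$ is a RegNet. It is a continued SVD if $\Bo_\al=\To_\al$ and $\No_\al=\Qo_\al\No_\al$.
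\end{definition}

By \cite[Theorem~3.6]{SAH}, the choice $\al\asymp\delta^{2/(2\mu+1)}$ gives the rate $\delta^\kappa$ at $x\in(\Id+\No_0)(\ker(\Ao)^\perp)$ under the following conditions, whose labels we keep:
\begin{enumerate}[label=(A\arabic*),start=2,leftmargin=3em]
\item $\inf_{\norm\omega\le\rho}\norm{x-\No_\al(\Bo_\al\Ao x)-(\Ao^*\Ao)^\mu\omega}=\mathcal O(\al^\mu)$;
\item $\norm{\Bo_\al\Ao\No_\al(\Bo_\al\Ao x)}=\mathcal O(\al^\mu)$;
\item $\lambda^\mu|1-\lambda g_\al(\lambda)|\le C\al^\mu$ for all $\al$ and $\lambda$.
\end{enumerate}

Our converse theorem uses only one property of RegNets.

\begin{definition}[Stable methods]
Let $\Lambda\ge1$. A family $(\Fo_\delta)_{0<\delta\le1}$ of maps $\Y\to\X$ is $\Lambda$-stable if every $\Fo_\delta\circ\Ao$ is $\Lambda$-Lipschitz. It has order $\mu$ on $\K\subseteq\X$ if $e(\Fo_\delta,x,\delta)=\mathcal O(\delta^\kappa)$ as $\delta\to0$ for each $x\in\K$. The implied constant may depend on $x$.
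\end{definition}

A RegNet with any a-priori choice $\al(\delta)$ is $\Lambda$-stable with $\Lambda=(1+L)\max\{1,\sup_\al\norm{\Bo_\al\Ao}\}$. For a continued SVD, orthogonality gives $\Lambda=\sqrt{1+L^2}$. Cascades of a bounded number of uniformly Lipschitz networks and steps $u\mapsto u+\Bo_\al(y_\delta-\Ao u)$ are stable as well.

\subsection{Related work}

Rates for null space networks hold on images of classical source sets under $\Id+\No_0$ \cite{SAH0,HH}. The rates for data-proximal networks in \cite[Theorem~3.11]{FGH} hold on analogous images of sets on which the initial method already has a rate. For injective $\Ao$, these are the sets of the initial method.

The closest earlier result concerns equilibrium methods \cite{GOW}. Obmann, Hwang and Haltmeier \cite{OHH} fix a weakly continuous contraction $\So$ and solve $\Ao^*(\Ao u-y_\delta)+\al(u-\So(u))=0$ with $\al\asymp\delta$. They show that $x-\So(x)\in\ran(\Ao^*)$ is necessary and sufficient for this method to have error $\mathcal O(\sqrt\delta)$ and residual $\mathcal O(\delta)$. The form of \eqref{eq:res} is therefore not new, and Theorem~\ref{thm:direct} is a spectral cut-off variant of their sufficiency result. In Theorem~\ref{thm:converse}, by contrast, no contraction is given. It is constructed from an arbitrary stable method, whose maps at different noise levels may be unrelated. Invertible residual networks have also been analyzed as approximations of the forward operator \cite{Arndt}.

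Comparing two signals with close data is a standard way to bound accuracy in terms of stability \cite{Bou,Got}. The new step is Lemma~\ref{lem:key}, which merges the resulting inequalities at all scales into one map. Its proof uses duality and resolvents of Markov chains, an idea from Ball's work on Lipschitz extension \cite{Ball}. Its statement was suggested by Arveson's distance formula for nests of projections \cite{Arv}.

It is classical that linear recovery from $n$ measurements on a convex symmetric set loses at most a factor of order $\sqrt n$ against nonlinear recovery, and that $\ell^1$-balls show such a loss \cite{Kas,Pin}. Lipschitz decoders for these balls are studied in \cite{CDPW}. Theorem~\ref{thm:lin} concerns nested orthogonal measurements with one Lipschitz bound for all $n$. This constraint is responsible for the two regimes that depend on $q$.

\section{Convergence rates and their converse}\label{sec:main}

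\subsection{Convergence rates}

We first identify the reach of (A2)--(A4).

\begin{proposition}\label{prop:old}
If $x$ satisfies (A2)--(A4), then $\Po_0x\in\V_{\mu,\rho'}$ for some $\rho'$.
\end{proposition}

\begin{proof}
By (A4) there is $c>0$ with $\lambda g_\al(\lambda)\ge1/2$ for $\lambda\ge c\al$. Put $E_\al\coloneqq1_{[c\al,2c\al)}(\Ao^*\Ao)$ and $w_\al\coloneqq\No_\al(\Bo_\al\Ao x)$. Then $\norm{E_\al w_\al}\le2\norm{\Bo_\al\Ao w_\al}=\mathcal O(\al^\mu)$ by (A3). By (A2), $\norm{E_\al(x-w_\al)}\le\rho(2c\al)^\mu+\mathcal O(\al^\mu)$. Hence $\norm{E_\al x}=\mathcal O(\al^\mu)$. Summing over dyadic spectral intervals gives $\norm{\Qo_\al\Po_0x}=\mathcal O(\al^\mu)$.
\end{proof}

Thus the null space network $(\Id+\No_0)\To_\al$ already has the rate $\delta^\kappa$ wherever \cite[Theorem~3.6]{SAH} applies. The following sets go beyond this.

\begin{definition}[Residual source set]
For a contraction $\So\colon\X\to\X$ let
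\[
\V_{\mu,\rho}(\So)\coloneqq\{x\in\X\mid x-\So(x)\in\V_{\mu,\rho}\}\,.
\]
\end{definition}

\begin{theorem}[Convergence rate]\label{thm:direct}
Let $\So$ be $q$-Lipschitz with $q<1$. For $\al\in[0,1]$ and $z\in\X$ let $\No_\al(z)$ be the fixed point of $w\mapsto\Qo_\al\So(\Po_\al z+w)$. Then $\Ro_\al=(\Id+\No_\al)\To_\al$ is a continued SVD with $L=q/\sqrt{1-q^2}$, and
\begin{equation}\label{eq:direct}
e(\Ro_\al,x,\delta)\le\frac{\rho\al^\mu}{1-q}+\frac{\delta}{\sqrt{(1-q^2)\al}}
\qquad\text{for all }x\in\V_{\mu,\rho}(\So)\,.
\end{equation}
With $\al=\delta^{2/(2\mu+1)}$, the method is $(1-q^2)^{-1/2}$-stable and has order $\mu$, uniformly on $\V_{\mu,\rho}(\So)$.
\end{theorem}

\begin{proof}
The fixed point exists by Banach's theorem, and $\No_\al=\Qo_\al\No_\al\Po_\al$. By orthogonality,
\[
\norm{\No_\al(z)-\No_\al(z')}^2\le q^2\bigl(\norm{\Po_\al(z-z')}^2+\norm{\No_\al(z)-\No_\al(z')}^2\bigr)\,.
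\]
This gives the value of $L$ and shows that $\Po_\al+\No_\al$ is $(1-q^2)^{-1/2}$-Lipschitz. Moreover, every $w\in\X$ satisfies
\[
(1-q)\norm{w-\No_\al(z)}\le\norm{w-\Qo_\al\So(\Po_\al z+w)}\,.
\]
For $w=\No_0(z)$ the right side tends to zero as $\al\to0$. Hence $(\Ro_\al)$ is a RegNet. For $z=x$ and $w=\Qo_\al x$ we obtain
\[
(1-q)\norm{x-\Ro_\al(\Ao x)}\le\norm{\Qo_\al(x-\So(x))}\le\rho\al^\mu\,.
\]
Since $\Ro_\al=(\Po_\al+\No_\al)\To_\al$ and $\norm{\To_\al}\le\al^{-1/2}$, estimate \eqref{eq:direct} follows.
\end{proof}

\subsection{The converse theorem}

The next lemma produces one contraction for all scales, without loss in either constant.

\begin{lemma}\label{lem:key}
Let $\K\subseteq\X$ be convex and $q\in[0,1)$. Suppose that
\begin{equation}\label{eq:cone}
\norm{\Qo_\al h}^2\le q^2\norm h^2+\rho^2\al^{2\mu}
\qquad\text{for all }h\in\K-\K\,,\ \al\in(0,1]\,.
\end{equation}
Then $\K\subseteq\V_{\mu,\rho}(\So)$ for some $q$-Lipschitz map $\So\colon\X\to\X$.
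\end{lemma}

\begin{proof}
\emph{Step 1: Reduction to finitely many constraints.}
By Kirszbraun's theorem it suffices to define $\So$ on $\K$. The product over $x\in\K$ of the closed balls with center $x$ and radius $\rho$ is compact in the product of the weak topologies. Each constraint $\norm{\So(x)-\So(x')}\le q\norm{x-x'}$ or $\norm{\Qo_\al(x-\So(x))}\le\rho\al^\mu$ defines a closed subset of it. So it suffices to find values $z_i=\So(x_i)$ that meet the constraints for given $x_1,\dots,x_m\in\K$ and $1=\al_1>\dots>\al_r>0$.

Write $Q_k\coloneqq\Qo_{\al_k}$, $Q_{r+1}\coloneqq0$, $\Delta_k\coloneqq Q_k-Q_{k+1}$ and $\varepsilon_k\coloneqq\rho\al_k^\mu$. The $\Delta_k$ are mutually orthogonal projections with sum $\Id$.

\emph{Step 2: Duality.}
The set $Z\coloneqq\sum_k\Delta_k\operatorname{conv}\{x_1,\dots,x_m\}$ is compact and convex, and the squared constraints are convex in $z\in Z^m$. By the minimax theorem it suffices to find, for all weights $w_{ij},\nu_{ki}\ge0$, some $z\in Z^m$ with
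\begin{multline}\label{eq:dual}
\sum_{i<j}w_{ij}\norm{z_i-z_j}^2+\sum_{k,i}\nu_{ki}\norm{Q_k(x_i-z_i)}^2\\
\le q^2\sum_{i<j}w_{ij}\norm{x_i-x_j}^2+\sum_{k,i}\nu_{ki}\varepsilon_k^2\,.
\end{multline}
By compactness of $Z^m$ we may assume that all $\nu_{ki}$ are positive.

\emph{Step 3: A path of stochastic matrices.}
On $\X^m$, real $m\times m$ matrices act on the index and operators on $\X$ act entrywise. The two actions commute. Let $\Lap$ be the graph Laplacian defined by $\langle f,\Lap f\rangle=\sum_{i<j}w_{ij}\norm{f_i-f_j}^2$. Let $D(t)$, $0\le t\le r$, be the continuous path of diagonal matrices with $D(0)=0$ and $D'(t)=\operatorname{diag}(\nu_{k1},\dots,\nu_{km})$ on $(k-1,k)$. For $t>0$ put
\[
G(t)\coloneqq(\Lap+D(t))^{-1}D(t)\,.
\]
The rows of $G(t)$ sum to one, because $\Lap$ annihilates constants. Its entries are nonnegative. Indeed, let $f\in\R^m$ be nonnegative, let $g=G(t)f$, and let $i$ minimize $g_i$. Then $D_{ii}(t)(f_i-g_i)=(\Lap g)_i\le0$, so $g_i\ge0$.

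With $\bar x\coloneqq(x_1,\dots,x_m)$, convexity of $\K$ therefore gives
\begin{equation}\label{eq:inK}
h_i(t)\coloneqq x_i-(G(t)\bar x)_i\in\K-\K\,.
\end{equation}

For $f\in\X^m$ define
\[
\mathcal J_t(f)\coloneqq\min_{g\in\X^m}\ \langle g,\Lap g\rangle+\langle f-g,D(t)(f-g)\rangle\,.
\]
The minimizer is $g=G(t)f$, and $\mathcal J_t$ is the quadratic form of $D-D(\Lap+D)^{-1}D$. The derivative of this matrix with respect to $t$ is $(I-G)^{\mathsf T}D'(I-G)$. Testing with $g=f$ gives $\mathcal J_t(f)\le\langle f,\Lap f\rangle$, and testing with $g=0$ gives $\mathcal J_t(f)\to0$ as $t\to0$. Consequently, for $l=1,\dots,r$,
\begin{equation}\label{eq:J}
\mathcal J_l(f)=\sum_{k\le l}\int_{k-1}^k\sum_i\nu_{ki}\norm{f_i-(G(t)f)_i}^2\,dt\,.
\end{equation}

\emph{Step 4: Choice of $z$.}
Take $z\coloneqq\sum_lG(l)\Delta_l\bar x\in Z^m$. Since $Q_k=\sum_{l\ge k}\Delta_l$ and $D_{ii}(l)=\sum_{k\le l}\nu_{ki}$, the left side of \eqref{eq:dual} equals $\sum_l\mathcal J_l(\Delta_l\bar x)$. Using \eqref{eq:J}, then \eqref{eq:cone} with \eqref{eq:inK}, and then \eqref{eq:J} again, we get
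\begin{align*}
\sum_l\mathcal J_l(\Delta_l\bar x)
&=\sum_k\int_{k-1}^k\sum_i\nu_{ki}\norm{Q_kh_i(t)}^2\,dt\\
&\le q^2\sum_k\int_{k-1}^k\sum_i\nu_{ki}\norm{h_i(t)}^2\,dt+\sum_{k,i}\nu_{ki}\varepsilon_k^2\\
&=q^2\mathcal J_r(\bar x)+\sum_{k,i}\nu_{ki}\varepsilon_k^2\,.
\end{align*}
As $\mathcal J_r(\bar x)\le\langle\bar x,\Lap\bar x\rangle$, this proves \eqref{eq:dual}.
\end{proof}

\begin{theorem}[Converse]\label{thm:converse}
Let $\K\subseteq\X$ be nonempty, closed, bounded and convex. Suppose that some $\Lambda$-stable method has order $\mu$ on $\K$. Then for every $q$ with $\sqrt{1-\Lambda^{-2}}<q<1$ there are $\rho>0$ and a $q$-Lipschitz map $\So$ such that $\K\subseteq\V_{\mu,\rho}(\So)$.
\end{theorem}

\begin{proof}
Let $(\Fo_\delta)$ be the method. For an integer $m\ge1$ let $\K_m$ consist of all $x\in\K$ such that
\[
\norm{\Fo_\delta(\Ao(x+w))-x}\le m\delta^\kappa\quad\text{whenever }0<\delta\le1/m\text{ and }\norm{\Ao w}\le\delta\,.
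\]
These sets are closed and cover $\K$. By Baire's theorem some $\K_m$ has an interior point $x_0$ relative to $\K$. Since $\K$ is bounded and convex, there is $t\in(0,1]$ such that $\K'\coloneqq x_0+t(\K-x_0)$ lies in $\K_m$ and has diameter at most $1/m$.

Let $x,x'\in\K'$ with $h\coloneqq x-x'\ne0$, and let $\al\in(0,1]$. Put $\delta\coloneqq\sqrt\al\,\norm h\le1/m$. Since $\norm{\Ao\Qo_\al h}\le\delta$, the map $\Fo_\delta\circ\Ao$ sends $x-\Qo_\al h$ to within $m\delta^\kappa$ of $x$. It sends $x'$ to within $m\delta^\kappa$ of $x'$. The two arguments differ by $\Po_\al h$, and $\kappa/2=\mu(1-\kappa)$. Hence
\[
\norm h\le\Lambda\norm{\Po_\al h}+2m\norm h^\kappa\al^{\mu(1-\kappa)}\,.
\]
Put $\eta\coloneqq1-\Lambda\sqrt{1-q^2}>0$. If $\norm{\Qo_\al h}>q\norm h$, then $\Lambda\norm{\Po_\al h}\le(1-\eta)\norm h$, and therefore $\norm h\le(2m/\eta)^{2\mu+1}\al^\mu$. So in either case \eqref{eq:cone} holds on $\K'$ with $\rho=(2m/\eta)^{2\mu+1}$. As $\K'-\K'=t(\K-\K)$, it holds on $\K$ with $\rho/t$ in place of $\rho$. Now apply Lemma~\ref{lem:key}.
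\end{proof}

Theorems~\ref{thm:direct} and~\ref{thm:converse} together give the following description.

\begin{corollary}[Convex source sets]\label{cor:char}
For a nonempty closed bounded convex set $\K$ and $\mu>0$, the following are equivalent.
\begin{enumerate}
\item For some $\Lambda\ge1$, some $\Lambda$-stable method has order $\mu$ on $\K$.
\item For some $q<1$, there are $\rho$ and a $q$-Lipschitz map $\So$ with $\K\subseteq\V_{\mu,\rho}(\So)$.
\item Some continued SVD with $\al=\delta^{2/(2\mu+1)}$ has order $\mu$ uniformly on $\K$.
\end{enumerate}
In this case the infima $\Lambda_*$ and $q_*$ of the constants in (a) and (b) satisfy $\Lambda_*=(1-q_*^2)^{-1/2}$.
\end{corollary}

\section{Special cases and examples}\label{sec:ex}

\subsection{Null space networks and Tikhonov regularization}

The choice $\So=0$ gives the classical source set. Next let $\No_0\colon\X\to\ker(\Ao)$ be $L$-Lipschitz. By orthogonality, the map $v+\No_0(v)\mapsto\No_0(v)$, defined for $v\in\ker(\Ao)^\perp$, has Lipschitz constant at most $L/\sqrt{1+L^2}$. Its Kirszbraun extension $\So$ satisfies $(\Id+\No_0)(\V_{\mu,\rho})\subseteq\V_{\mu,\rho}(\So)$. Hence the source sets of \cite{SAH0} are covered.

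Now let $\Bo_\al=(\Ao^*\Ao+\al\Id)^{-1}\Ao^*$. By Proposition~\ref{prop:old}, verifying (A3) for this filter cannot lead beyond classical smoothness. But (A3) is not needed. We have $\To_\al=\varphi_\al(\Ao^*\Ao)\Bo_\al$ with $\varphi_\al(\lambda)=(1+\al/\lambda)1_{\lambda\ge\al}\le2$. So the method of Theorem~\ref{thm:direct} can be written as
\[
\Ro_\al=(\Id+\widetilde\No_\al)\Bo_\al\,,\qquad
\widetilde\No_\al\coloneqq(\Id+\No_\al)\varphi_\al(\Ao^*\Ao)-\Id\,.
\]
The maps $\widetilde\No_\al$ are uniformly Lipschitz. For $z\in\ker(\Ao)^\perp$ we have $\widetilde\No_\al(\Bo_\al\Ao z)=\Po_\al z+\No_\al(z)-\Bo_\al\Ao z\to\No_0(z)$. Thus a RegNet based on Tikhonov regularization has order $\mu$ on $\V_{\mu,\rho}(\So)$, for every $\mu>0$.

\subsection{A curve without a residual source condition}

\begin{theorem}[Convexity is needed]\label{thm:curve}
Let $\ran(\Ao)$ be non-closed and $L>0$. There is a compact curve $\K\subseteq\ker(\Ao)^\perp$ with the following properties.
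\begin{enumerate}
\item One continued SVD with $L$-Lipschitz networks has order $\mu$ uniformly on $\K$, for every $\mu>0$ and the corresponding choice $\al=\delta^{2/(2\mu+1)}$.
\item There are no $\nu,\rho>0$ and no contraction $\So$ with $\K\subseteq\V_{\nu,\rho}(\So)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\al_0=b_1=n_1=1$. Given $\al_{l-1}$, $b_l$ and $n_l$, let $\gamma_l\coloneqq\min\{\al_{l-1},b_l^{\,l}\}$. The spectrum of $\Ao^*\Ao$ accumulates at zero. Hence there are $\al_l\in(0,\gamma_l)$ and a real-linear isometry $\iota_l\colon\mathbb C\to\ran(\Qo_{\gamma_l}-\Qo_{\al_l})$. Choose an integer $n_{l+1}$ so large that
\[
b_{l+1}\coloneqq L/n_{l+1}\le\tfrac12\min\{b_l,\al_l^{\,l}\}\,.
\]
The ranges of the $\iota_l$ are mutually orthogonal, and $\al_l\to0$. Let $\K$ be the image of
\[
x(t)\coloneqq\sum_{l\ge1}b_l\,\iota_l(e^{\mathrm in_lt})\,,\qquad t\in\R\,.
\]

(a) Let $\zeta(z)$ be the point of the closed unit disc nearest to $\iota_1^*z$. Put $\No_\al\coloneqq0$ for $\al>\al_1$ and
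\[
\No_\al(z)\coloneqq b_l\,\Qo_\al\iota_l\bigl(\zeta(z)^{n_l}\bigr)\qquad\text{for }\al_l<\al\le\al_{l-1}\,,\ l\ge2\,.
\]
These maps have Lipschitz constant at most $b_ln_l=L$ and tend to zero uniformly. They define a continued SVD with $\No_0=0$. For $\al_l<\al\le\al_{l-1}$, the first $l-1$ terms of $x(t)$ lie in $\ran(\Po_\al)$, and $\zeta(\Po_\al x(t))=e^{\mathrm it}$. So the first $l$ terms are recovered exactly from exact data, and
\[
e(\Ro_\al,x(t),\delta)\le\sum_{j>l}b_j+\delta\sqrt{(1+L^2)/\al}\le\al^l+\delta\sqrt{(1+L^2)/\al}\,.
\]
Since $l\to\infty$ as $\al\to0$, this proves (a).

(b) Suppose that $\K\subseteq\V_{\nu,\rho}(\So)$, where $\So$ is $q$-Lipschitz and $q<1$. Then, uniformly in $t$,
\[
|\iota_l^*\So(x(t))-b_le^{\mathrm in_lt}|\le\rho\gamma_l^\nu\le\rho\, b_l^{\,l\nu}=o(b_l)\qquad\text{as }l\to\infty\,.
\]
Hence the $n_l$-th Fourier coefficient $c_l$ of $t\mapsto\iota_l^*\So(x(t))$ satisfies $c_l/b_l\to1$. For every $\tau$, Bessel's inequality gives
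\begin{align*}
\sum_l|c_l|^2|e^{\mathrm in_l\tau}-1|^2
&\le\frac1{2\pi}\int_0^{2\pi}\norm{\So(x(t+\tau))-\So(x(t))}^2\,dt\\
&\le q^2\sum_lb_l^2|e^{\mathrm in_l\tau}-1|^2\,.
\end{align*}
There are $\eta>0$ and $l_0\ge2$ with $|c_l|^2-q^2b_l^2\ge\eta b_l^2$ for $l\ge l_0$. It follows that
\[
\eta\sum_{l\ge l_0}b_l^2|e^{\mathrm in_l\tau}-1|^2\le\tau^2\sum_{l<l_0}b_l^2n_l^2\,.
\]
Divide by $\tau^2$ and let $\tau\to0$. Fatou's lemma yields $\sum_{l\ge l_0}L^2<\infty$, which is false.
\end{proof}

\subsection{The largest gain over affine methods}

In this subsection $\Ao$ is compact and injective, with singular system $(u_n,v_n,\sigma_n)_{n\ge1}$. The singular values are nonincreasing and satisfy $\sigma_n\asymp n^{-a}$ for some $a>0$. We put $s\coloneqq2a\mu$, so that the RegNet rate is $\delta^\kappa=\delta^{s/(s+a)}$. The operator $(\Ao^*\Ao)^\mu$ is Hilbert--Schmidt exactly when $s>1/2$. We compare this rate with
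\[
e_{\rm aff}(\K,\delta)\coloneqq\inf_{\Fo\text{ affine}}\ \sup_{x\in\K}e(\Fo,x,\delta)\,,
\]
where $\Fo$ may depend on $\K$ and $\delta$. This includes all filter methods and all learned affine methods with a-priori parameters. For $q\in(0,1)$ and $\delta\in(0,1)$ define
\[
\Theta(\delta)\coloneqq
\begin{cases}
\delta^{(s-1/2)/(s-1/2+a)}&\text{if }s>1/2\,,\\[1mm]
\exp\bigl(-\sqrt{a^{-1}\log(1/q)\log(1/\delta)}\,\bigr)&\text{if }s=1/2\,,\\[1mm]
(\log(1/\delta))^{-s-\log q/\log(2s)}&\text{if }s<1/2\,.
\end{cases}
\]

\begin{theorem}[Affine methods on convex source sets]\label{thm:lin}
Let $\Ao$ be as above, $\mu>0$ and $q\in(0,1)$. The following hold as $\delta\to0$.
\begin{enumerate}
\item If $\So$ is $q$-Lipschitz and $\K\subseteq\V_{\mu,\rho}(\So)$ is nonempty and convex, then $e_{\rm aff}(\K,\delta)\le\Theta(\delta)^{1-o(1)}$.
\item There are $\rho>0$, a $q$-Lipschitz map $\So$ and a compact convex symmetric set $\K\subseteq\V_{\mu,\rho}(\So)$ with $e_{\rm aff}(\K,\delta)\ge\Theta(\delta)^{1+o(1)}$.
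\end{enumerate}
\end{theorem}

Below, $C$ denotes constants that depend only on $\Ao,\mu,q$ and, in part (a), on $\rho$. Let $\Pi_n$ be the orthogonal projection onto $\operatorname{span}\{u_1,\dots,u_n\}$ and $\Pi_n^\perp\coloneqq\Id-\Pi_n$. Both parts use the scales
\begin{equation}\label{eq:chain}
\beta\coloneqq\frac1{2s}\,,\qquad\theta\coloneqq q\max\{1,\beta\}^{-s}\,,\qquad r_0\coloneqq1\,,\quad r_j\coloneqq q^{-j/s}r_{j-1}^{\,\beta}\,.
\end{equation}
We have $\log r_J=s^{-1}\log(1/q)\sum_{j=1}^Jj\beta^{J-j}$. Hence $r_j/r_{j-1}\ge q^{-1/s}$ and
\[
\log r_J\ \begin{cases}
\sim J\log(1/q)/(s-1/2)&\text{if }s>1/2\,,\\
\sim J^2\log(1/q)&\text{if }s=1/2\,,\\
\asymp\beta^J&\text{if }s<1/2\,.
\end{cases}
\]
Call a sequence $(N_J)$ \emph{critical} if $\log N_J\sim\log r_J$ in the case $s\ge1/2$, and if $\log\log N_J\sim J\log\beta$ in the case $s<1/2$.

\begin{lemma}\label{lem:scales}
Let $J$ run through the squares, let $(N_J)$ be critical, and let $\delta_J=N_J^{-a}\theta^{J(1+o(1))}$. If $e_{\rm aff}(\K,\delta_J)\le\theta^{J(1+o(1))}$, then the bound in Theorem~\ref{thm:lin}(a) holds. If $e_{\rm aff}(\K,\delta_J)\ge\theta^{J(1+o(1))}$, then the bound in Theorem~\ref{thm:lin}(b) holds.
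\end{lemma}

\begin{proof}
In each of the three cases, substitution gives $\log\Theta(\delta_J)\sim J\log\theta$. Fix $\varepsilon\in(0,1)$. As $\delta\to0$, choose squares $J_\pm\sim(1\pm\varepsilon)\log\Theta(\delta)/\log\theta$. Since $\Theta$ is increasing, $\delta_{J_+}<\delta<\delta_{J_-}$ for small $\delta$. The claims follow because $e_{\rm aff}(\K,\cdot)$ is nondecreasing and $\varepsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}(a)]
The set $\D\coloneqq\K-\K$ is convex and symmetric, and its elements have norm at most $2\rho/(1-q)$. Every $v\in\V_{\mu,\rho}$ satisfies $\norm{\Pi_n^\perp v}\le\rho\sigma_{n+1}^{2\mu}$. Hence, for $t\ge0$, $h\in t\D$ and $n\ge1$,
\begin{equation}\label{eq:D}
\norm{\Pi_n^\perp h}\le q\norm h+Ctn^{-s}
\qquad\text{and so}\qquad
\norm h\le C\bigl(\norm{\Pi_nh}+tn^{-s}\bigr)\,.
\end{equation}

\emph{Step 1: A recursion for average widths.}
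For a random vector $h$ with finitely many values put
\[
\tau_k(h)\coloneqq\min_{\dim V\le k}\bigl(\E\operatorname{dist}(h,V)^2\bigr)^{1/2}\,.
\]
By the singular value decomposition, $h=\sum_{j=1}^d\xi_j\E[\xi_jh]$. Here the real random variables $\xi_j$ are orthonormal, and the remainder $h'$ after the first $k$ terms satisfies $\E\norm{h'}^2=\tau_k(h)^2$. Suppose that $h$ takes values in $2\D$. Since $\E|c\cdot\xi|\le\norm c$, we have
\begin{equation}\label{eq:U}
Uc\coloneqq\E[(c\cdot\xi)h]\in2\norm c\,\D\qquad\text{for all }c\in\R^d\,.
\end{equation}
Thus $h'\in2\bigl(1+(\sum_{j\le k}\xi_j^2)^{1/2}\bigr)\D$. The vector $h-\Pi_n^\perp h'$ takes values in a space of dimension at most $k+n$. Applying \eqref{eq:D} to $h'$ gives
\begin{equation}\label{eq:rec}
\tau_{k+n}(h)\le q\,\tau_k(h)+C\sqrt k\,n^{-s}\qquad(k,n\ge1)\,.
\end{equation}

\emph{Step 2: Iteration.}
Fix $J\ge1$, put $p\coloneqq\lceil\max\{1,\beta\}^J\rceil$, and let $h$ take finitely many values in $\D$. Choose $\mathcal N\subseteq\D$ with $|\mathcal N|\le(Cp^s)^p$ such that $\Pi_p\mathcal N$ is a $p^{-s}$-net of $\Pi_p\D$. By \eqref{eq:D}, subtracting a suitable point of $\mathcal N$ from each value of $h$ gives a random vector $\tilde h\in2\D$ with $\norm{\tilde h}\le Cp^{-s}$. Define
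\[
k_0\coloneqq1\,,\qquad n_j\coloneqq\lceil p\,q^{-j/s}k_{j-1}^{\,\beta}\rceil\,,\qquad k_j\coloneqq k_{j-1}+n_j\,.
\]
By \eqref{eq:rec}, $\tau_{k_j}(\tilde h)\le q\,\tau_{k_{j-1}}(\tilde h)+Cp^{-s}q^j$. With $k\coloneqq k_J+|\mathcal N|$ it follows that
\begin{equation}\label{eq:tau}
\tau_k(h)\le\tau_{k_J}(\tilde h)\le CJp^{-s}q^J\le CJ\theta^J\,.
\end{equation}
The $n_j$ are nondecreasing, so $k_j\le2(J+1)p\,q^{-j/s}k_{j-1}^{\,\beta}$ for $j\le J$. Comparison with \eqref{eq:chain} gives
\[
0\le\log k_J-\log r_J\le\log\bigl(2(J+1)p\bigr)\sum_{j=0}^{J-1}\beta^j\,.
\]
The right side is $\mathcal O(\log J)$, $\mathcal O(J\log J)$ and $\mathcal O(J\beta^J)$ in the three cases. Further, $\log|\mathcal N|$ is bounded if $s\ge1/2$ and is $\mathcal O(J\beta^J)$ otherwise. Hence $k$ is critical as a function of $J$, and so is $N\coloneqq\lceil\theta^{-J/s}k^\beta\rceil$. Neither depends on the law of $h$.

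\emph{Step 3: A linear network.}
By \eqref{eq:D} and \eqref{eq:U}, the linear map $(\Pi_NUc,N^{-s}c)\mapsto Uc$ has norm at most $C$ on its domain in $\ran(\Pi_N)\oplus\R^d$. Extend it by zero on the orthogonal complement. This gives $U=\Ho_0\Pi_NU+N^{-s}W$ with $\norm{\Ho_0},\norm W\le C$. Let $P$ be the orthogonal projection onto an optimal space for $\tau_k(h)$, and put $\Ho\coloneqq P\Ho_0$. Since $h=U\xi$,
\[
h-\Ho\Pi_Nh=(\Id-P)h+N^{-s}PW\xi\,.
\]
The operator $PW$ has rank at most $k$, so $\E\norm{PW\xi}^2\le Ck$. By \eqref{eq:tau} and the choice of $N$,
\[
\E\norm{h-\Ho\Pi_Nh}^2\le CJ^2\theta^{2J}\,.
\]
The operators $\Ho\colon\ran(\Pi_N)\to\X$ of norm at most $C$ form a weakly compact convex set. The last expectation is convex and weakly lower semicontinuous in $\Ho$, and linear in the law of $h$. By the minimax theorem, for each finite subset of $\D$ one such $\Ho$ satisfies $\norm{h-\Ho\Pi_Nh}\le CJ\theta^J$ on that subset. By compactness, one $\Ho$ does so on all of $\D$.

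Fix $x_0\in\K$. The affine map
\[
\Fo(y)\coloneqq x_0+\Ho\sum_{n\le N}\sigma_n^{-1}\langle y-\Ao x_0,v_n\rangle u_n
\]
has error at most $CJ\theta^J+C\delta N^a$ on $\K$. Apply Lemma~\ref{lem:scales} with $\delta_J=N^{-a}\theta^J$.
\end{proof}

For part (b) we use the matrix deviation inequality \cite[Theorem~9.1.1]{Ver}. For a standard Gaussian $m\times N$ matrix $G$, a standard Gaussian vector $g\in\R^N$ and a bounded set $T\subseteq\R^N$, it states that
\[
\E\sup_{v\in T}\bigl|\norm{Gv}-\sqrt m\,\norm v\bigr|\le C\,\E\sup_{v\in T}|\langle g,v\rangle|
\]
with an absolute constant $C$. Take for $T$ the $\ell^1$-ball and rescale. For all $m\ge1$ and $N\ge2$ we obtain a matrix $G\in\R^{m\times N}$ with
\begin{equation}\label{eq:dev}
\bigl|\norm{Gv}-\norm v\bigr|\le C\sqrt{(\log N)/m}\;\norm v_1\qquad\text{for all }v\in\R^N\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lin}(b)]
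\emph{Step 1: One building block.}
Fix $J\ge4$ and put
\[
p\coloneqq1+\log r_J\,,\qquad m_j\coloneqq\lceil pr_j\rceil\,,\qquad M\coloneqq\sum_{j=0}^Jm_j\,,\qquad N\coloneqq4(M+1)\,.
\]
Since the $r_j$ grow at least geometrically, $m_0+\dots+m_j\le Cpr_j$ and $N\asymp pr_J$. In particular, $N$ is critical and $\log N\le Cp$. By \eqref{eq:dev} there are $G_j\in\R^{m_j\times N}$, $0\le j\le J$, with
\begin{equation}\label{eq:Gj}
\bigl|\norm{G_jv}-\norm v\bigr|\le Cr_j^{-1/2}\norm v_1\,.
\end{equation}
Let $G_{J+1}$ be the identity of $\R^N$, which also satisfies \eqref{eq:Gj}. With $\bar q\coloneqq q(1-1/J)$ and $w_j\coloneqq p^{-s}\bar q^{\,j}$, define
\[
\Gamma_Jv\coloneqq(w_0G_0v,\dots,w_{J+1}G_{J+1}v)\in\R^{M+N}\,.
\]
Let $\pi_n^\perp$ set the first $n$ coordinates to zero. We claim that, for all $n\ge0$,
\begin{equation}\label{eq:block}
\norm{\pi_n^\perp\Gamma_Jv}\le\bar q\,\norm{\Gamma_Jv}+C(n+1)^{-s}\norm v_1\,.
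\end{equation}

We may assume $\norm v_1=1$ and $n<M+N$. Let coordinate $n+1$ belong to block $j$, so that $n+1\le Cpr_j$. If $j=0$, then \eqref{eq:block} follows from $\norm{\Gamma_Jv}\le Cp^{-s}$. Let $j\ge1$. By \eqref{eq:Gj} and \eqref{eq:chain}, the Euclidean distance between $(w_l\norm{G_lv})_{l\ge j-1}$ and $(w_l\norm v)_{l\ge j-1}$ is at most
\[
\varepsilon\coloneqq Cp^{-s}q^jr_{j-1}^{-1/2}=C(pr_j)^{-s}\,.
\]
Since $\sum_{l\ge j}w_l^2\le\bar q^{\,2}\sum_{l\ge j-1}w_l^2$, we get
\[
\norm{\pi_n^\perp\Gamma_Jv}\le\Bigl(\sum_{l\ge j}w_l^2\norm{G_lv}^2\Bigr)^{1/2}\le\bar q\,\norm{\Gamma_Jv}+2\varepsilon\,.
\]
This proves \eqref{eq:block}. By convexity of the square, $(\bar qb+c)^2\le q^2b^2+Jc^2$ for real $b,c$. Therefore
\begin{equation}\label{eq:block2}
\norm{\pi_n^\perp\Gamma_Jv}^2\le q^2\norm{\Gamma_Jv}^2+CJ(n+1)^{-2s}\norm v_1^2\,.
\end{equation}

\emph{Step 2: The set $\K$.}
For $i\ge2$ let $\iota_i$ be the isometry that sends the $l$-th coordinate vector to $u_{2^i(2l-1)}$. Different $i$ use disjoint sets of singular vectors. For each $n\ge0$ we have $\Pi_n^\perp\iota_i=\iota_i\pi_{n'}^\perp$ for some $n'$ with $n+1\le2^{i+1}(n'+1)$.

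Put $c_i\coloneqq2^{-is}/i$. Let $\K$ be the closed convex hull of all vectors $\pm c_i\iota_i\Gamma_{i^2}e_l$, where $i\ge2$ and $e_l$ runs through the coordinate vectors. These vectors form a null sequence, so $\K$ is compact. The finite sums $h=\sum_ic_i\iota_i\Gamma_{i^2}v^{(i)}$ with $\sum_i\norm{v^{(i)}}_1\le2$ are dense in $\K-\K$. Adding \eqref{eq:block2} over their orthogonal terms gives
\[
\norm{\Pi_n^\perp h}^2\le q^2\norm h^2+C(n+1)^{-2s}\qquad\text{for all }h\in\K-\K\,,\ n\ge0\,.
\]
Each $\Qo_\al$ equals $\Pi_n^\perp$ for some $n$ with $\sigma_{n+1}^2<\al$, and then $(n+1)^{-s}\le C\al^\mu$. So \eqref{eq:cone} holds for some $\rho$, and Lemma~\ref{lem:key} provides $\So$.

\emph{Step 3: The lower bound.}
Let $J=i^2$ and $\omega\coloneqq c_iw_{J+1}$. If $s<1/2$ then $p\asymp\beta^J$, and otherwise $p=\mathcal O(J^2)$. Hence $\omega=\theta^{J(1+o(1))}$. For $N/2<l\le N$, the set $\K$ contains
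\[
x_l\coloneqq c_i\iota_i\Gamma_Je_l=z_l+\omega u_{n_l}\,,
\]
where the $z_l$ lie in one $M$-dimensional subspace and the indices $n_l>N/2$ are distinct. We have $\norm{\Ao x_l-\Ao z_l}=\omega\sigma_{n_l}\le C\omega N^{-a}\eqqcolon\delta_J$. So $\Ao z_l$ is admissible data for $x_l$ at noise level $\delta_J$.

If $\Fo$ is affine, all vectors $\Fo(\Ao z_l)-z_l$ lie in a subspace $V$ of dimension at most $M+1=N/4$. The $N/2$ vectors $u_{n_l}$ are orthonormal, and therefore
\[
\max_l\norm{\Fo(\Ao z_l)-x_l}^2\ge\frac2N\sum_l\omega^2\operatorname{dist}(u_{n_l},V)^2\ge\omega^2\Bigl(1-\frac{2\dim V}N\Bigr)\ge\frac{\omega^2}2\,.
\]
Thus $e_{\rm aff}(\K,\delta_J)\ge\omega/\sqrt2$, and Lemma~\ref{lem:scales} completes the proof.
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:lin} can be read without reference to $\So$. Suppose that a continued SVD with $L$-Lipschitz networks, $L>0$, and a-priori parameter choice has order $\mu$ on a closed bounded convex set. Theorem~\ref{thm:converse} applies with every $q\in(L/\sqrt{1+L^2},1)$. Letting $q$ decrease shows that the bound in (a) holds with $q=L/\sqrt{1+L^2}$. By (b) and Theorem~\ref{thm:direct}, this bound is attained for the same $L$.

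For the set in (b), no affine contraction can serve as $\So$. Otherwise the method of Theorem~\ref{thm:direct} would be affine with the rate $\delta^\kappa$, which (b) excludes.

For the Radon transform on the unit disc, with the usual weighted data space, one has $a=1/4$ \cite{Nat}. The threshold $s=1/2$ is then $\mu=1$, which is the rate $\delta^{2/3}$. For $\mu=1/2$ and $q=1/2$, the theorem gives a convex class on which a RegNet has error $\mathcal O(\sqrt\delta)$, while the best affine method has error $(\log(1/\delta))^{-5/4+o(1)}$. This class is built to be extremal and is not a model of natural images.

\section{Conclusion}\label{sec:concl}

The rates of \cite{SAH} extend from classically smooth objects to all objects that become smooth after one invertible residual layer. On closed bounded convex classes, no stable method has these rates under a weaker condition, whatever filter and networks it uses. Within this limit, the gain over affine methods can be as large as the step from a logarithmic to a H\"older rate.

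Theorem~\ref{thm:curve} shows that non-convex classes need a different description, and we leave this open. The converse also does not cover a-posteriori parameter choices, or networks whose Lipschitz constants grow as $\delta\to0$.

\begin{thebibliography}{99}

\bibitem{Arndt} Arndt, C., Denker, A., Dittmer, S., Heilenk\"otter, N., Iske, M., Kluth, T., Maass, P., Nickel, J.: Invertible residual networks in the context of regularization theory for linear inverse problems. arXiv:2306.01335 (2023)

\bibitem{Arv} Arveson, W.: Interpolation problems in nest algebras. J. Funct. Anal. \textbf{20}, 208--233 (1975)

\bibitem{Ball} Ball, K.: Markov chains, Riesz transforms and Lipschitz maps. Geom. Funct. Anal. \textbf{2}, 137--172 (1992)

\bibitem{Bou} Bourrier, A., Davies, M.E., Peleg, T., P\'erez, P., Gribonval, R.: Fundamental performance limits for ideal decoders in high-dimensional linear inverse problems. arXiv:1311.6239 (2013)

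\bibitem{CDPW} Cohen, A., DeVore, R., Petrova, G., Wojtaszczyk, P.: Optimal stable nonlinear approximation. arXiv:2009.09907 (2020)

\bibitem{EHN} Engl, H.W., Hanke, M., Neubauer, A.: Regularization of Inverse Problems. Kluwer (1996)

\bibitem{FGH} Frikel, J., G\"oppel, S., Haltmeier, M.: Data-proximal null-space networks for inverse problems. arXiv:2309.06573, revised version

\bibitem{GOW} Gilton, D., Ongie, G., Willett, R.: Deep equilibrium architectures for inverse problems in imaging. arXiv:2102.07944 (2021)

\bibitem{Got} Gottschling, N.M., Antun, V., Hansen, A.C., Adcock, B.: The troublesome kernel: On hallucinations, no free lunches and the accuracy-stability trade-off in inverse problems. arXiv:2001.01258 (2020)

\bibitem{HH} Haltmeier, M., Hwang, G.: Data-consistent learning of inverse problems. arXiv:2601.12831 (2026)

\bibitem{Kas} Kashin, B.S.: Diameters of some finite-dimensional sets and classes of smooth functions. Math. USSR-Izv. \textbf{11}, 317--333 (1977)

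\bibitem{Kir} Kirszbraun, M.D.: \"Uber die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. \textbf{22}, 77--108 (1934)

\bibitem{Nat} Natterer, F.: The Mathematics of Computerized Tomography. Teubner and Wiley (1986)

\bibitem{Neu} Neubauer, A.: On converse and saturation results for Tikhonov regularization of linear ill-posed problems. SIAM J. Numer. Anal. \textbf{34}, 517--527 (1997)

\bibitem{OHH} Obmann, D., Hwang, G., Haltmeier, M.: Convergence analysis of equilibrium methods for inverse problems. arXiv:2306.01421. The quoted result is Theorem~3.2 of the 2023 version, by Obmann and Haltmeier.

\bibitem{Pin} Pinkus, A.: $n$-Widths in Approximation Theory. Springer (1985)

\bibitem{SAH0} Schwab, J., Antholzer, S., Haltmeier, M.: Deep null space learning for inverse problems: convergence analysis and rates. Inverse Probl. \textbf{35}, 025008 (2019)

\bibitem{SAH} Schwab, J., Antholzer, S., Haltmeier, M.: Big in Japan: Regularizing networks for solving inverse problems. J. Math. Imaging Vis. \textbf{62}, 445--455 (2020). arXiv:1812.00965

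\bibitem{Ver} Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)

\end{thebibliography}
\end{document}
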